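# How many coins does an optimal automaton toss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much randomization an optimal decision maker with bounded memory can require. Call a *coin* each transition of an automaton in excess of one per memory state and signal. With $m$ memory states and $K$ hidden states of the world, the worst-case number of coins is exactly $m-1$ if $K=2$, and exactly $\min\{(K-1)m,\;K(m-1)-1\}$ if $K\ge3$. In the investment problem of Basu and Chatterjee this replaces their bound $m^2$ by $m-1$, which is attained at every discount factor. We also show that memory is no substitute for coins. For every $N$ there is a changing-world investment problem in which $m$ states and $m-1$ coins earn almost the full-information payoff, while $N$ states and $m-2$ coins earn almost nothing.

## 1 Introduction

An agent who remembers everything has no use for randomization. An agent confined to a finite state automaton often does, because acting on a signal only some of the time lets him give it a weight that his memory is too coarse to record. Basu and Chatterjee (2015) [1] measure this randomization by the number of transitions that have positive probability, and bound it in an investment problem. We ask for the exact amount that optimality can demand.

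We count the transitions beyond those of a deterministic automaton and call them coins. Let $C(K,m)$ be the least number of coins that suffices for an optimal $m$-state automaton in every problem with $K$ states of the world, where actions affect neither the world nor the signals. Our first result is that, for $m\ge 2$,

$$
C(K,m)=\begin{cases} m-1 & \text{if } K=2,\\ \min\{(K-1)m,\;K(m-1)-1\} & \text{if } K\ge3.\end{cases}
$$

The case $K=2$ is exceptional because beliefs then lie on a line, so three memory states cannot have mutually adjacent regions of optimality. The main work is in the lower bounds, since globally optimal automata are hard to identify. We start from problems in which $m$ states implement the Bayesian rule and add rare signals. This reduces global optimality to a concave quadratic program.

Our second result concerns whether a missing coin can be made up for by more memory. In a slowly changing world with rare losses, we show that $c$ coins and any fixed number $N>c$ of states are worth, in the limit, exactly the Hellman–Cover value of $c+1$ states. It follows that the last of the $m-1$ coins can carry almost the entire payoff.

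Two refinements remain open, both for worlds that never change. For $K\ge3$ we locate the worst case among such worlds only to within $K-1$. For $K=2$ we show that all $m-1$ coins can be needed, but only that $m-2$ of them cannot be replaced by memory.

**Related Literature:**

The closest work is [1], whose Propositions 6, 8 and 9 amount to bounds of $2m^2$ coins in general and $m^2$ at an optimum, for $K=2$. Kalai and Solan (2003) [7] show that randomization may be needed in transitions but not in decisions. Monte and Said (2014) [9] find changing worlds in which two states suffice.

Montúfar, Ghazi-Zahedi and Ay (2015) [10] use the same count as ours for memoryless policies in partially observable decision processes. Montúfar and Rauh (2017) [11] show that an observation compatible with $K$ states of the world calls for at most $K$ actions. Applied to each pair of a memory state and a signal, this gives $(K-1)m|X|$ coins, where $X$ is the signal set. Their argument, applied to all transitions out of one memory state, gives part (a) of our Proposition 2, for which we claim no new idea.

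The first-order conditions we use are the modified multiself consistency of Piccione and Rubinstein (1997) [12], established for automata by Wilson (2014) [13] and Kocer (2010) [8]. Wilson also derives the interval structure of beliefs for $K=2$ and finds optimal rules with sticky, that is randomizing, memory states. Chatterjee and Hu (2023) [3] find such stickiness in Wald's problem, and the countdown automaton in Section 4.2 adapts their model of conclusive signals.

Hellman and Cover (1970) [5] bound the likelihood ratios that $m$ states can generate, and Section 5 builds on their method of balancing flows across a cut. In [6] they show that two randomizing states can beat any given number of deterministic ones. Hellman (1972) [4] and Berg, Ordentlich and Shayevitz (2020) [2] quantify this comparison. These papers separate no randomization from unrestricted randomization. We separate $c$ coins from $c+1$, for every $c$.

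## 2 The decision problem

There are $K\ge2$ states of the world $\theta$, finitely many actions, a finite signal set $X$ and a discount factor $\delta\in(0,1)$. Beliefs, including the prior $\pi$, are row vectors. Action $a$ has a column vector of payoffs $u_a\in\mathbb R^K$. In each period the agent acts, after which the world moves from $\theta$ to $\theta'$ and he sees $x$ with probability $T_x(\theta,\theta')$. He observes nothing else.

The world is *unchanging* if each $T_x$ is diagonal, with entries $f_\theta(x)$. In the *investment problem*, $\theta\in\{0,1\}$, not investing pays $0$, and investing pays $E_\theta$. Here $E_0>0>E_1$ are the means of the real-valued signal.

### 2.1 Automata and coins

An automaton $\tau$ with $m\ge2$ memory states consists of an initial state $i_0$, decisions $d(i)$ and transition probabilities $\sigma(j|i,x)$. The payoff is linear in a random initial state and in random decisions, so nothing is lost by taking these to be deterministic.

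**Definition**: The number of *coins* at state $i$ is $c_i=\sum_x\big(|\operatorname{supp}\sigma(\cdot|i,x)|-1\big)$, and $c(\tau)=\sum_i c_i$.

The measure of randomization in [1] equals $1/m+c(\tau)/(m^2|X|)$.

The discounted occupation vectors $\mu_i$ (rows) and the continuation values $V_i$ (columns) are the unique solutions of

$$\mu_j=\mathbb I[j=i_0]\,\pi+\delta\sum_{i,x}\sigma(j|i,x)\,\mu_iT_x,\tag{1}$$

$$V_i=u_{d(i)}+\delta\sum_{x,j}\sigma(j|i,x)\,T_xV_j.\tag{2}$$

The payoff is $J=\pi V_{i_0}=\sum_i\mu_iu_{d(i)}$. It is jointly continuous in the automaton and the problem. Hence optimal automata exist, and limits of optimal automata are optimal in the limit problem.

### 2.2 Consistency

The following facts are standard.

**Proposition 1**: (a) If $\tau$ and $\tau'$ differ only in their transitions, then

$$J'-J=\delta\sum_{i,x,j}(\sigma'-\sigma)(j|i,x)\;\mu_i'T_xV_j.\tag{3}$$

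(b) In an optimal automaton, $i_0$ maximizes $\pi V_j$, the action $d(i)$ maximizes $\mu_iu_a$, and every $j$ in the support of $\sigma(\cdot|i,x)$ maximizes $\mu_iT_xV_j$.

**Proof**: For (a), substitute for $u_{d(i)}$ from (2) in $J'=\sum_i\mu_i'u_{d(i)}$, and use (1) for $\tau'$. The first two claims of (b) hold because $V$ does not depend on $i_0$ and $\mu$ does not depend on $d$. For the third, shift a small probability from $j$ to another state in (3). ∎

## 3 How many coins suffice

**Proposition 2**: Every problem has an optimal $m$-state automaton such that:

(a) $c_i\le K-1$ for every $i$;

(b) $c(\tau)\le K(m-1)-1$;

(c) $c(\tau)\le m-1$ if $K=2$.

**Proof**: Take an optimal automaton with the fewest coins. Choose one representative from each group of states with the same vector $V_j$, and redirect all transitions to the representatives. This preserves (2) and adds no coins.

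Let $D$ be the space of arrays $\psi(i,x,j)$ that vanish off the support of $\sigma$ and satisfy $\sum_j\psi(i,x,j)=0$. Let $D_i$ be the subspace involving only transitions out of $i$. Then $\dim D=c(\tau)$ and $\dim D_i=c_i$. Define

$$\phi_i(\psi)=\sum_{x,j}\psi(i,x,j)\,T_xV_j,\qquad F_j(\psi)=\sum_{i,x}\psi(i,x,j)\,\mu_iT_x .$$

If $\phi(\psi)=0$, then $V$ still solves (2) for $\sigma+s\psi$. If $F(\psi)=0$, then $\mu$ still solves (1). In either case the payoff is constant in $s$, and if $\psi\ne0$ we could remove a coin by raising $s$ until some probability vanishes. Hence both $\phi$ and $F$ are injective on $D$. By Proposition 1(b), $\mu_i\phi_i(\psi)=0$ for every $i$.

(a) If $\mu_i\neq0$, then $\phi_i$ embeds $D_i$ in a hyperplane of $\mathbb R^K$. If $\mu_i=0$, then $F$ vanishes on $D_i$, so $D_i=0$.

(b) If all the $V_j$ coincide, then $\phi=0$ and so $D=0$. Otherwise, $\sum_jF_j=0$ and $\sum_jF_jV_j=\sum_i\mu_i\phi_i=0$ are $K+1$ independent linear conditions on $F(\psi)\in\mathbb R^{Km}$.

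(c) For a belief $p$, let $O(p)$ be the set of representatives that maximize $pV_j$. A pair $(i,x)$ with posterior $p$ contributes to $F$ a term $(\alpha_jp)_j$, where $\alpha$ is supported on $O(p)$ and sums to zero. Therefore

$$c(\tau)\le\sum_p\big(|O(p)|-1\big).$$

Beliefs form an interval, on which the representatives define distinct lines. The sum counts, at each tie, all lines in $O(p)$ except the steepest. A line counted at $p$ is never optimal to the right of $p$. So each line is counted at most once, and the steepest line at the last tie is never counted. The sum is thus at most $m-1$. ∎

When every signal is unlikely, the optimal automaton is also close to a deterministic one in payoff. The loss is of second order, uniformly in $m$.

**Corollary**: Suppose payoffs lie in $[0,1]$ and every signal has probability at most $\alpha$ given every current $\theta$. Then some deterministic $m$-state automaton has a normalized payoff $(1-\delta)J$ within $2\big(\delta(K-1)\alpha/(1-\delta)\big)^2$ of the $m$-state optimum.

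**Proof**: Let $\sigma'$ be any deterministic selection from the supports of $\sigma$ above, and put $\psi=\sigma'-\sigma$. At most $K-1$ signals are affected at each state. Hence $\|\phi_i\|_\infty\le (K-1)\alpha/(1-\delta)$ and $\|F\|_1\le2(K-1)\alpha/(1-\delta)$. By (1), $\|\mu'-\mu\|_1\le\delta\|F\|_1/(1-\delta)$. Since $\mu_i\phi_i=0$, equation (3) reads $J'-J=\delta\sum_i(\mu_i'-\mu_i)\phi_i$, and the bound follows. ∎

## 4 How many coins are needed

The number of coins is lower semicontinuous in $\sigma$. So a lower bound that holds for every optimal automaton of one problem also holds in all nearby problems, and the examples below are robust.

### 4.1 Rare signals

**Definition**: A problem is *strict* if its optimal $m$-state automaton $\tau^*$ is unique up to relabelling and every maximization in Proposition 1(b) has a unique solution.

Strictness is an open condition. In nearby problems the optimal automata are, after relabelling, near $\tau^*$. Their vectors $\mu$ and $V$ are then near those of $\tau^*$, and Proposition 1(b) forces the automata to equal $\tau^*$.

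Fix a strict problem, with vectors $\mu$ and $V$. Add new signals $y$ with matrices $\epsilon(S_y+\epsilon s_yS'_y)$, and rescale the rows of the old matrices so that probabilities sum to one. Here $S_y\geq 0$, the matrix $S'_y$ vanishes wherever $S_y$ does, and the numbers $s_y$ are tuning parameters.

Assume that for each pair $(i,y)$ the function $j\mapsto\mu_iS_yV_j$ has at most two maximizers. Call a pair $e=(i_e,y_e)$ with two maximizers $j_e,k_e$ a *tie*, and put $\Delta_e=V_{k_e}-V_{j_e}$. Let $G_e(i)$ be the discounted occupation vector of state $i$ when $\tau^*$ runs in the original problem, starting from the mass $\mu_{i_e}S_{y_e}$ at $k_e$ and its negative at $j_e$. Define

$$Q(z)=\sum_{e,e'}z_ez_{e'}\;G_e(i_{e'})\,S_{y_{e'}}\Delta_{e'}.$$

Let $\tau_z$ be the extension of $\tau^*$ that, at a tie $e$, moves to $k_e$ with probability $z_e$ and to $j_e$ otherwise. At every other new pair it moves to the unique maximizer.

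**Proposition 3**: There are constants $\beta_e$ such that, for each $s$ and uniformly in $z$,

$$J(\tau_z)-J(\tau_0)=\delta\epsilon^2\Psi_s(z)+O(\epsilon^3),\qquad \Psi_s(z)=\delta Q(z)+\sum_e\big(\beta_e+s_{y_e}\mu_{i_e}S'_{y_e}\Delta_e\big)z_e .$$

Suppose $Q$ is negative definite and $\nabla\Psi_s(\tfrac12,\dots,\tfrac12)=0$. Then for small $\epsilon$ every optimal automaton has exactly one coin for each tie.

**Proof**: Let $\mu^z,V^z$ belong to $\tau_z$ in the enlarged problem. By (3),

$$J(\tau_z)-J(\tau_0)=\delta\epsilon\sum_ez_e\,\mu^z_{i_e}\big(S_{y_e}+\epsilon s_{y_e}S'_{y_e}\big)\big(V^0_{k_e}-V^0_{j_e}\big).$$

By (1), $\mu^z_i=\mu_i^0+\delta\epsilon\sum_ez_eG_e(i)+O(\epsilon^2)$. The vectors $\mu^0,V^0$ are smooth in $\epsilon$, equal $\mu,V$ at $\epsilon=0$, and have first derivatives there that do not depend on $s$. Since $\mu_{i_e}S_{y_e}\Delta_e=0$, the expansion follows.

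The new signals change $J$, $\mu$ and $V$ by $O(\epsilon)$, uniformly over all automata. So as $\epsilon\to0$, the restriction of any optimal automaton to the old signals tends to $\tau^*$, after relabelling, and its vectors tend to $\mu,V$. By Proposition 1(b), for small $\epsilon$ it equals some $\tau_z$.

Under the hypotheses, $\Psi_s$ has its unique maximum at $(\tfrac12,\dots,\tfrac12)$. Every optimal $z$ therefore tends to this point, and is eventually interior. ∎

### 4.2 The investment problem

**Proposition 4**: For every $m\ge2$ and $\delta\in(0,1)$, there is an unchanging investment problem in which every optimal $m$-state automaton has exactly $m-1$ coins. It has at most four signals, full support and monotone likelihood ratios.

**Proof**: Put $n=m-2$ and $E_0=-E_1=1$. Odds always mean the odds of $\theta=0$ against $\theta=1$. Fix $R\in(\frac12,1)$ close enough to $1$ that

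$$1-\frac1{2R}>\frac{1-R}{\delta R}.\tag{4}$$

**1. A strict problem.** Take signals $g,l$ with $f_0(g)=\frac12$ and $f_1(g)=\zeta$. Write $a_\theta=\delta f_\theta(l)$ and $\Lambda=a_1/a_0=2(1-\zeta)$. Let the prior odds be $R\Lambda^n$.

The automaton $\tau^*$ has states $0,1,\dots,n,*$. It starts at $n$ and invests everywhere except at $0$. Signal $g$ leads to the absorbing state $*$, and signal $l$ leads from $k$ to $\max\{k-1,0\}$. For $1\le k\le n$, equations (1) and (2) give

$$\mu_k(\theta)=\pi_\theta a_\theta^{n-k},\qquad (V_k-V_{k-1})(\theta)=E_\theta a_\theta^{k-1},\qquad (V_*-V_n)(\theta)=\frac{E_\theta a_\theta^n}{1-a_\theta}.$$

So the best memory state changes from $k-1$ to $k$ at odds $\Lambda^{k-1}$. It changes from $n$ to $*$ at odds $t_*=\Lambda^n(1-a_0)/(1-a_1)>\Lambda^n$. The odds held at state $k\geq1$ are $R\Lambda^k$, and those at state $0$ are below $1$.

When $\zeta=0$, the unique Bayesian rule invests if and only if $g$ has occurred or fewer than $n$ signals have arrived. Since $\tau^*$ implements this rule, so must every optimal automaton. The $m$ histories $\emptyset,l,\dots,l^n,g$ require $m$ different action sequences along the continuation $lll\cdots$. Each sequence needs a memory state of its own, which determines the automaton up to relabelling. The odds above show that all its choices are strict. The problem is therefore strict at $\zeta=0$, and so also for small $\zeta>0$.

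**2. Ties.** Add a signal $y$ with $S_y=\operatorname{diag}(y_0,y_1)=\operatorname{diag}(1/(R\Lambda),1)$, omitting it if $n=0$. Add a signal $w$ with $S_w$ diagonal and $\mu_*S_w=p:=(t_*,1)$. Let $S'_y=S'_w=\operatorname{diag}(1,0)$.

As $\zeta\to0$, we have $\mu_*(1)\to0$, while $\mu_*(0)$ stays bounded away from zero. So for small $\zeta$:

- Signal $y$ creates a tie between $k-1$ and $k$ at each state $k=1,\dots,n$. At $0$ and at $*$ it is strictly best to stay.
- Signal $w$ creates a tie between $n$ and $*$ at state $*$. Elsewhere it is strictly best to go to $0$.

Index these $m-1$ ties by $1,\dots,n,*$, and let $z_e$ be the probability of the higher of the two states.

**3. Concavity.** The $\theta$-entry of $G_k(i)$ is $\pi_\theta y_\theta a_\theta^{n-k}$ times a factor. The factor is $1$ for $i=k$, is $(a_\theta-1)a_\theta^{k-1-i}$ for $1\le i<k$, and is $0$ for $i>k$ and for $i=*$. With $Z=\sum_{k=1}^n z_k$, the restriction of $Q$ to $z_*=0$ is therefore

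$$\frac12\sum_\theta E_\theta\pi_\theta y_\theta^2a_\theta^{n-2}\Big[(1+a_\theta)\sum_{k=1}^nz_k^2-(1-a_\theta)Z^2\Big].\tag{5}$$

The number $\pi_\theta y_\theta a_\theta^{n-1}$ is the same for both $\theta$. So (5) is a positive multiple of

$$-(A-B)\sum_{k=1}^n z_k^2-(A+B)Z^2,\qquad A=1-\frac1{R\Lambda},\quad B=\frac{1-R}{Ra_1}.$$

By (4), the form (5) is negative definite, uniformly for small $\zeta$.

Since $G_k(*)=0$, the coefficient of $z_*z_k$ in $Q$ is $G_*(k)S_y\Delta_k$, which is bounded as $\zeta\to0$. The vector $G_*(*)$ has entries $p_\theta/(1-a_\theta)$, so the coefficient of $z_*^2$ is

$$\sum_\theta\frac{E_\theta\,p_\theta^2\,a_\theta^n}{(1-a_\theta)^2\mu_*(\theta)}\longrightarrow-\infty .$$

Hence $Q$ is negative definite for small $\zeta>0$. Fix such a $\zeta$.

**4. Tuning.** Under $\tau_z$, the countdown $n,\dots,1$ is entered only at $n$. All its states invest and treat $g$ and $w$ identically. Given $\theta$, the number of signals from $\{l,y\}$ needed to complete it is a sum of independent geometric variables, one for each state. So $J(\tau_z)$, and hence $\Psi_s$, is symmetric in $z_1,\dots,z_n$.

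A single choice of $s_y$ therefore makes the first $n$ partial derivatives vanish at $(\frac12,\dots,\frac12)$, and $s_w$ does the same for the last. Proposition 3 now applies.

Finally, the signals have distinct likelihood ratios. Label them by real numbers increasing in this ratio, and apply an increasing affine map so that the means are $1$ and $-1$. ∎

**Corollary**: For $K\ge3$ and $\delta>(m-3)/(m-1)$, there is an unchanging problem with two actions in which every optimal $m$-state automaton has $(K-1)(m-1)$ coins.

**Proof**: In step 1, split $\theta=1$ into $K-1$ equally likely copies $b$. This preserves strictness. Replace $y$ by signals $y^b$ with weight $y_0/(K-1)$ in state $0$, weight $y_1$ in copy $b$, and weight zero in the other copies. Do the same for $w$. Each $b$ then has $m-1$ ties, with variables $z^b$.

Write the earlier form as $Q=Q_0+Q_1$ according to $\theta$, and let $\bar z$ be the average of the $z^b$. The new form is

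$$Q_0(\bar z)+\frac1{K-1}\sum_bQ_1(z^b)=Q(\bar z)+\frac1{K-1}\sum_bQ_1(z^b-\bar z).$$

The condition on $\delta$ gives $1+a_1>n(1-a_1)$ for small $\zeta$. By the Cauchy–Schwarz inequality, the $\theta=1$ term of (5) is then negative definite, and by the argument of step 3 so is $Q_1$. Hence the new form is negative definite. Step 4 applies to each $b$, since the payoff is still invariant under permutations of the countdown states. ∎

### 4.3 Three or more states of the world

If the world can change, a further $\min\{m-2,K-1\}$ coins can be forced.

**Proposition 5**: For all $K\ge3$, $m\ge2$ and $\delta\in(0,1)$, there is a problem in which every optimal $m$-state automaton has exactly $\min\{(K-1)m,\;K(m-1)-1\}$ coins.

The proof is in the Appendix. Propositions 2, 4 and 5 together give the formula for $C(K,m)$.

## 5 Coins that memory cannot replace

Fix $\gamma>1$ and $\kappa\ge1$. Consider the investment problem with a uniform prior, $E_0=1$ and $E_1=-\kappa$. The signal is a gain $h$ or a rare loss $l$, where $f_\theta(l)=\lambda_\theta\epsilon$ with $\lambda_0=1$ and $\lambda_1=\gamma$. Before each signal the world switches with probability $\eta\epsilon$. The discount factor is $\delta=1/(1+r\epsilon)$.

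The *efficiency* of an automaton is its payoff divided by that of an agent who observes $\theta$. Let $W$ be the highest efficiency attainable with at most $N$ states and at most $c$ coins. Define

$$\Phi(\Gamma)=\max\{q_0-\kappa q_1:\ q\in[0,1]^2,\ q_0(1-q_1)\le\Gamma q_1(1-q_0)\}.$$

Elementary calculus gives $\Phi(\Gamma)=0$ for $\Gamma\le\kappa$, and $\Phi(\Gamma)=(\sqrt\Gamma-\sqrt\kappa)^2/(\Gamma-1)$ otherwise. As $\epsilon\to0$, the Hellman–Cover value [5] of $c+1$ states with these signals tends to $\Phi(\gamma^c)$.

**Proposition 6**: Fix $N>c\geq 0$.

(a) In a changing world, with $\eta>0$ and $r=\epsilon$,

$$\limsup_{\epsilon\to0}W\le\Phi(\gamma^c)\qquad\text{and}\qquad\lim_{\eta\to0}\liminf_{\epsilon\to0}W=\Phi(\gamma^c).$$

(b) In an unchanging world, with $\eta=0$ and $r>0$ fixed, $\lim_{\epsilon\to0}W=0$ whenever $\kappa\ge\gamma^{c+1}$. For every $\kappa$, $\liminf_{r\to0}\liminf_{\epsilon\to0}W\ge\Phi(\gamma^c)$.

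**Proof**: Put $\nu_\theta(i)=2(1-\delta)\mu_i(\theta)$, so that $\nu_\theta$ is a probability vector on memory states. The efficiency is $q_0-\kappa q_1$, where $q_\theta$ is the $\nu_\theta$-mass of the investing states.

Let $\sigma_x$ be the transition matrix after signal $x$, and put $L_x=I-\sigma_x$ and $\tilde\nu_\theta=\nu_\theta+\eta\epsilon(\nu_{1-\theta}-\nu_\theta)$. With $\mathbf e_{i_0}$ the unit vector at $i_0$, equation (1) becomes

$$r(\nu_\theta-\mathbf e_{i_0})+\eta(\nu_\theta-\nu_{1-\theta})+(\epsilon^{-1}-\lambda_\theta)\tilde\nu_\theta L_h+\lambda_\theta\tilde\nu_\theta L_l=0.\tag{6}$$

**1. Lower bounds.** For $c=0$, never invest. Otherwise use states $0,\dots,c$ and invest only at $c$. After $l$, move down one state if possible. After $h$, move up from $i<c$ with probability $\epsilon a_i$, and otherwise stay. This uses $c$ coins, and $\epsilon^{-1}L_h$ does not depend on $\epsilon$.

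Let $\epsilon\to0$ in (6), and then let $\eta$ or $r$ tend to zero. Every limit point of $\nu_\theta$ is stationary for the birth and death chain with rates $a_i$ and $\lambda_\theta$. Hence $\nu_\theta(i)\propto w_i\lambda_\theta^{-i}$ in the limit, where $w_0=1$ and the weights $w_i=a_0\cdots a_{i-1}$ are arbitrary positive numbers.

As the interior weights vanish, $q_\theta/(1-q_\theta)\to w_c\lambda_\theta^{-c}$. Optimizing over $w_c$ gives $\Phi(\gamma^c)$.

**2. Limits of arbitrary automata.** Take any sequence $\epsilon\to0$ of automata with at most $N$ states and $c$ coins. Delete unreachable states, so that all occupations are positive. Let $Z$ be the set of states that randomize after $h$, so that $|Z|\le c$. Every other state has a single successor after $h$.

Pass to a subsequence on which the state set, $i_0$, $d$, $Z$ and the successor map are constant, and on which $\sigma$ and $\nu_\theta$ converge. We may also assume that

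$$\rho_z=\lim\tilde\nu_0(z)/\tilde\nu_1(z)\in[0,\infty]$$

exists for each $z\in Z$. Bars denote limits.

Multiplying (6) by $\epsilon$ gives $\bar\nu_\theta\bar L_h=0$. So $\bar\nu_0$ and $\bar\nu_1$ are carried by the recurrent classes of $\bar\sigma_h$, and on each class both are multiples of its stationary law.

Call a class $C$ *charged* if it has positive mass under $\bar\nu_0+\bar\nu_1$, and put $\rho(C)=\bar\nu_0(C)/\bar\nu_1(C)$. Then $\rho_z=\rho(C)$ for $z\in C\cap Z$. Let $\rho_{\min}\le1\le\rho_{\max}$ be the extreme values of $\rho(C)$ over charged classes.

**3. A cut.** Call $t\in(0,\infty)$ *free* if it lies in none of the intervals $[\rho_z/\gamma,\rho_z]$ with $z\in Z$. On a logarithmic scale, the points that are not free have measure at most $c\log\gamma$.

For a free $t$, define a set $U$ of memory states as follows.

- A state $z\in Z$ is in $U$ if $\rho_z>\gamma t$. Otherwise $\rho_z<t$, and $z$ is not in $U$.
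- A cycle of the successor map that avoids $Z$ is a recurrent class. It is in $U$ if and only if it is charged and $\rho(C)>\gamma t$.
- From any other state, follow the successor map until it reaches $Z$ or such a cycle. The state is in $U$ if and only if the point reached is.

A charged class lies inside $U$ if $\rho(C)>\gamma t$, and outside $U$ otherwise. For a class that avoids $Z$ this is the definition. In a class that meets $Z$, every state leads to a point of $C\cap Z$, where $\rho_z=\rho(C)$.

Subtract $t$ times equation (6) for $\theta=1$ from equation (6) for $\theta=0$, and multiply by the indicator vector $\mathbf 1_U$. The vector $L_x\mathbf 1_U$ is nonnegative on $U$ and nonpositive off $U$. By construction, $L_h\mathbf 1_U$ vanishes off $Z$. The $h$-term is therefore

$$\sum_{z\in Z}\big[(\epsilon^{-1}-1)\tilde\nu_0(z)-t(\epsilon^{-1}-\gamma)\tilde\nu_1(z)\big]\,(L_h\mathbf 1_U)(z),$$

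and each summand is nonnegative for small $\epsilon$. The $l$-term tends to $(\bar\nu_0-\gamma t\bar\nu_1)\bar L_l\mathbf 1_U$, which is nonnegative by the previous paragraph. It follows that

$$\bar r\big[\bar\nu_0(U)-t\bar\nu_1(U)+(t-1)\mathbf 1_U(i_0)\big]+\eta(1+t)\big[\bar\nu_0(U)-\bar\nu_1(U)\big]\le0.\tag{7}$$

**4. The changing world.** Here $\bar r=0$, so (7) gives $\bar\nu_0(U)\le\bar\nu_1(U)$. If $\rho_{\min}<\gamma t<\rho_{\max}$, then both $U$ and its complement contain charged classes, and those in $U$ have strictly higher ratios. This would give $\bar\nu_0(U)>\bar\nu_1(U)$.

So no such $t$ is free, and hence $\rho_{\max}\le\gamma^c\rho_{\min}$. Since $\bar q_0\le\rho_{\max}\bar q_1$ and $1-\bar q_0\ge\rho_{\min}(1-\bar q_1)$, the limiting efficiency is at most $\Phi(\gamma^c)$.

**5. The unchanging world.** For a free $t\ge1$, (7) gives $\bar\nu_0(U)\le t\bar\nu_1(U)$. So $U$ contains no charged class, and $\rho_{\max}\le\gamma t$. The infimum of the free $t\ge1$ is at most $\gamma^c$. Thus $\bar q_0\le\gamma^{c+1}\bar q_1$, and the limiting efficiency is at most zero when $\kappa\ge\gamma^{c+1}$. ∎

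**Corollary**: For all $m\ge2$, $N$ and $\xi>0$, there is a changing-world investment problem with two signals in which:

- some automaton with $m$ states and $m-1$ coins has efficiency above $1-\xi$;
- every automaton with at most $N$ states and at most $m-2$ coins has efficiency below $\xi$.

For $m\ge3$ the same holds in an unchanging world, with $m-3$ in place of $m-2$.

**Proof**: Take $\kappa=\gamma^{m-2}$. Then $\Phi(\gamma^{m-2})=0$ and $\Phi(\gamma^{m-1})\ge(1-\gamma^{-1/2})^2$. Choose $\gamma$ large, then $\eta$ or $r$ small, and then $\epsilon$ small. ∎

The problem has to depend on $N$, because in any fixed discounted problem large deterministic automata approach the Bayesian payoff.

## 6 Appendix

### 6.1 Proof of Proposition 5

We arrange the ties so that $Q$ comes from a triangular matrix with negative diagonal. Put $n=\min\{m,K+1\}$, and let $\mathbf 1$ be the column of ones.

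**1. Actions.** There are $m$ actions, given by the first $m$ of the following vectors.

- For $j\le K$, let $u_j=\mathbf e_j$.
- Let $u_{K+1}=\frac25\mathbf 1$.
- For $j>K+1$, let $u_j=u_{j^-}+\mathbf e_1-t_j\mathbf 1$, where $\frac12<t_{K+2}<\dots<t_m<1$. Here $j^-=j-1$, except that $(K+2)^-=1$.

Let $W_{ij}$ be the set of strictly positive beliefs at which exactly the actions $i$ and $j$ are optimal. If it is nonempty, it spans the $(K-1)$-dimensional space $H_{ij}=\{p:p(u_i-u_j)=0\}$.

The set $W_{ij}$ is nonempty for all distinct $i,j\le n$, and this is where $K\ge3$ is used. For $i,j\le K$, put weight $0.45$ on each and spread the rest evenly. For the pair $j,K+1$, put weight $0.4$ on $j$ and spread the rest evenly. For $j>n$, the set $W_{jj^-}$ contains the positive beliefs with $p(1)=t_j$.

**2. Beliefs and ties.** Choose linearly independent beliefs $b_j\in W_{1j}$ for $3\le j\le n$. This is possible because $n-2\le K-1$. For every other $j$, choose a positive belief $b_j$ at which only action $j$ is optimal, taking $b_1$ outside the span of $b_3,\dots,b_n$.

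List triples $(i_e,k_e,p_e)$, with $p_e\in W_{i_ek_e}$, for $e=1,2,\dots$ in the following order.

- First list $(1,j,b_j)$ for $j=3,\dots,n$.
- Next list $(2,1,p)$ for $K-1$ beliefs $p$ that form a basis of $H_{12}$.
- Next, for each $j=3,\dots,n$, list $(j,1,p)$ for $K-2$ beliefs that complete $b_j$ to a basis of $H_{1j}$, followed by one triple $(j,2,p)$. This last $p$ lies outside $H_{1j}$, since action $j$ is strictly better than action $1$ there.
- Finally, for each $j>n$ in increasing order, list $(j,j^-,p)$ for $K-1$ beliefs that form a basis of $H_{jj^-}$.

The list has $(n-2)+(K-1)(m-1)=\min\{(K-1)m,\;K(m-1)-1\}$ entries.

By construction, each $p_{e'}$ lies outside the span of $b_{i_{e'}}$ and those earlier $p_e$ for which $i_{e'}\in\{i_e,k_e\}$. Choose a column vector $\varphi_{e'}$ that annihilates this span and satisfies $p_{e'}\varphi_{e'}=1$. Then the numbers

$$B_{ee'}=\big(\mathbb I[i_{e'}=k_e]-\mathbb I[i_{e'}=i_e]\big)\,p_e\varphi_{e'}$$

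vanish for $e<e'$ and equal $-1$ for $e=e'$.

Let $\omega_i=\mathbb I[i=1]+\delta/(m(1-\delta))$. Multiply each $\varphi_e$ by $\omega_{i_e}L^e$, for a constant $L$, and update $B$ accordingly. In the variables $v_e=\omega_{i_e}L^{e/2}z_e$,

$$\sum_{e,e'}\omega_{i_e}B_{ee'}z_ez_{e'}=-\big(1+O(L^{-1/2})\big)\|v\|^2.\tag{8}$$

Fix $L$ so large that this form is negative definite.

Now keep the $p_e$ fixed, and move $b_3,\dots,b_n$ slightly so that only action $j$ is optimal at $b_j$. The $b_j$ are distinct probability vectors. We can therefore also move each $\varphi_e$ slightly so that $b_i\varphi_e=0$ if and only if $i=i_e$. For small enough moves, the left side of (8) remains negative definite.

**3. A strict problem.** Take signals $1,\dots,m$ with $T_j=\frac1m\mathbf 1b_j$, and let the prior be $b_1$. After signal $j$ the posterior is $b_j$, whatever came before.

The unique Bayesian rule is implemented by the automaton that starts at $1$, moves to $j$ after signal $j$, and plays action $j$ there. Since all $m$ actions are used, it is the only optimal $m$-state automaton up to relabelling. It has $\mu_j=\omega_jb_j$ and $V_j-V_k=u_j-u_k$, so the problem is strict.

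**4. Rare signals.** For each triple, put $\Delta_e=u_{k_e}-u_{i_e}$ and choose a row vector $w_e$ with $w_e\Delta_e=1$. Add one signal for the triple, with

$$S_e=\mathbf 1p_e+\xi\,\varphi_ew_e,\qquad S'_e=\mathbf 1w_e.$$

For small $\xi>0$ the matrix $S_e$ is positive, and only $i_e$ and $k_e$ can be optimal at $b_iS_e$. Since $S_e\Delta_e=\xi\varphi_e$, the signal creates a tie at state $i_e$, between $j_e=i_e$ and $k_e$, and at no other state.

The next memory state under $\tau^*$ does not depend on the current one. Hence

$$G_e(i)=\big(\mathbb I[i=k_e]-\mathbb I[i=i_e]\big)\,\omega_{i_e}p_e.$$

Thus $Q$ is $\xi$ times the left side of (8), and is negative definite.

Each tie has its own parameter $s_e$, whose coefficient in $\Psi_s$ is $\mu_{i_e}S'_e\Delta_e=\omega_{i_e}>0$. So $s$ can be chosen to make $\nabla\Psi_s(\frac12,\dots,\frac12)=0$, and Proposition 3 completes the proof. ∎
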